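# Shape and bandwidth of projected quantum kernels with deep alternating layered ansatzes

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected quantum kernels with shallow alternating layered ansatzes can avoid vanishing similarity, but a variance bound does not say which function of the data they compute. We determine this function at large depth $L$ for one-dimensional re-uploading circuits whose random blocks are shared by the two inputs. The data must be rescaled by $L^{-3/4}$, and each subsystem is then sensitive to only order $\sqrt L$ of the input positions in its light-cone. The limiting kernel is not Gaussian. It is the Laplace transform of a Brownian area, has an explicit Airy series, and decays like $\exp(-c\|x-x'\|^{4/3})$. Its shape depends on the initial state through one entanglement exponent: area-law states give the Brownian meander, volume-law states give the Brownian excursion, and logarithmic entanglement gives a continuous family between them. At logarithmic depth, the limit also holds for a single randomly drawn circuit.

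## 1 Introduction

A kernel method is characterized by how its similarity measure falls off as two inputs move apart. For quantum kernels, attention has gone mostly to a prior difficulty: their values can concentrate exponentially in the number of qubits [1]. Projected quantum kernels [2] compare reduced density matrices, and alternating layered ansatzes (ALAs) [3] keep those matrices informative at small depth.

Suzuki and Li [4] studied this combination and related its variance to the depth, the initial state and the position of the subsystem. Their analysis treats the circuits for the two inputs as independent, so the mean kernel is a constant. In their simulations, as in applications, the two circuits share all parameters and differ only through re-uploaded data [5]. Any dependence of the mean kernel on the data comes from this correlation.

Existing results suggest a Gaussian dependence. Rescaling the data, known as bandwidth tuning, is an established remedy for concentration [6], and tuned kernels at small depth are numerically close to radial basis function kernels [7]. With globally Haar-random trainable layers, re-uploading models have a Gaussian frequency profile of width $\sqrt L$ [8]. A Gaussian profile also appears in the tangent kernel of single-qubit circuits [9]. For local blocks, Ref. [10] gives upper bounds on Fourier coefficients with one encoding layer.

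In this work, we ask which kernel a deep ALA computes and how that kernel depends on the initial state. We first reduce the mean kernel to the area between two random walks, for every initial state that is not locally too close to maximally mixed. We then identify the scaling limit, which has bandwidth $L^{-3/4}$ and a non-Gaussian shape set by entanglement. To our knowledge, neither the bandwidth nor the shape has been determined before.

Our proofs build on the theory of random circuits. The Markov chain on Pauli supports and the walks of domain walls are standard [11–13]. So is the weighting of operator histories by their volume under noise or imperfect echoes [14, 15]. The closest precedent for our mechanism is Ref. [16], which found that infinite-temperature correlators are dominated by histories of width $\sqrt t$. The additional step here is to control the *interior* of such exponentially rare histories, uniformly in the initial state (Lemma 3).

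Section 2 fixes the model. Section 3 states the results and their consequences, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Projected quantum kernels

Let $\rho(x,\theta)=U(x,\theta)\rho_0U(x,\theta)^\dagger$, and let $\rho_\kappa(x,\theta)$ be its marginal on a set $S_\kappa$ of $n_\kappa\geq1$ qubits. As in Ref. [4], we study

$$k^{(\kappa)}(x,x')=\mathrm{Tr}[\rho_\kappa(x,\theta)\rho_\kappa(x',\theta)].$$

The linear projected kernel $k^{\rm lin}$ is the sum of these terms over single qubits. We define the centered mean kernel and its normalization by

$$C_L(x,x')=\mathbb E_\theta\,k^{(\kappa)}(x,x')-2^{-n_\kappa},\qquad K_L(x,x')=\frac{C_L(x,x')}{C_L(x,x)}.$$

The denominator does not depend on $x$ (Lemma 1), and we write it as $C_L$.

### 2.2 Setting in our analysis

Fix an even block size $m$. Group the qubits into *sites* of $m/2$ qubits, indexed by $\mathbb Z$, each of dimension $q=2^{m/2}$. The ansatz is

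$$U(x,\theta)=V_L\,E(x)\,V_{L-1}\cdots V_1\,E(x)\,V_0,\qquad E(x)=\bigotimes_iE_i(x).$$

The layer $V_d$ consists of blocks on the pairs $\{i,i+1\}$ with $i\equiv d \pmod 2$. The blocks are independent unitary 2-designs, and **both inputs use the same blocks**. The subsystem $S_\kappa$ lies in the block $\{\kappa,\kappa+1\}$ of $V_L$. Only its finite light-cone matters, so this describes a finite circuit away from its edges.

The data enter through the infidelities

$$e_i=1-q^{-2}\left|\mathrm{Tr}[E_i(x)^\dagger E_i(x')]\right|^2 .$$

The initial state, pure or mixed, enters through the excess purities of intervals $J$ of sites,

$$\varphi(J)=\mathrm{Tr}[\rho_{0,J}^2]-q^{-|J|}\in[0,1].$$

We also set

$$\lambda=\left(\frac{2q}{q^2+1}\right)^2<1,\qquad v_B=\frac{q^2-1}{q^2+1}.$$

Let $u_t,v_t$ be independent simple random walks with $u_0=0$ and $v_0=2$, and denote their law by $\mathbb Q$. Put $I_t=\kappa+([u_t,v_t)\cap\mathbb Z)$, and let $\mathcal S$ be the event that $u_t<v_t$ for all $t\le L$. Define

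$$z_L=\mathbb E_{\mathbb Q}[\varphi(I_L)\mathbf 1_{\mathcal S}],\qquad d\mathbb P^*=z_L^{-1}\varphi(I_L)\mathbf 1_{\mathcal S}\,d\mathbb Q .$$

Appendix A shows that $C_L$ equals $\lambda^Lz_L$ times a positive constant depending only on $m$ and $n_\kappa$.

## 3 Results

### 3.1 Main results

We begin with a case in which the Gaussian expectation is correct. It is a rigorous form of the ballistic echo decay of Ref. [14].

**Proposition 1.** *Let $\rho_0$ be a Haar-random pure state on a finite set of sites containing the light-cone, and include it in the average defining $C_L(x,x')$. Fix $M$. If $e_i\le ML^{-2}$ for all $i$, then*

$$K_L(x,x')=\exp\Big(-\sum_i\big(L-|i-\kappa|/v_B\big)_+\,e_i\Big)+O(L^{-1/2}).$$

For rotation encodings, $e_i$ is approximately quadratic in $x-x'$, so this is a Gaussian kernel with bandwidth $L^{-1}$. However, its amplitude $C_L$ is exponentially small in the number of qubits. States with local structure behave differently.

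**Theorem 1.** *Fix $M,p>0$. For every initial state with $z_L\ge L^{-p}$, and all inputs with $e_i\le ML^{-3/2}$ for all $i$,*

$$K_L(x,x')=\mathbb E^*\exp\Big(-\sum_{t=0}^{L-1}\sum_{i\in I_t}e_i\Big)+O\big(L^{-1/4}\ln^2L\big).\tag{1}$$

*The implied constant depends only on $m$, $M$ and $p$.*

The hypothesis is mild. For bounded $\kappa$ and large $L$, it holds with $p=3$ for any fixed state that has at least one finite marginal which is not maximally mixed (Appendix B.3).

To obtain a limit, we assume that the purities are regular.

**Condition $(H_\alpha)$.** For every union $J$ of $y$ consecutive blocks of $V_0$, $\varphi(J)=\varphi_y$ depends only on $y$. In addition, one of the following holds:

- $\varphi_y$ is regularly varying with index $-\alpha$, where $0\le\alpha\le2$;
- $0<\sum_yy\varphi_y<\infty$, in which case we set $\alpha=2$.

For $\alpha<2$, let $R_\alpha$ be a three-dimensional Bessel bridge on $[0,1]$ from $0$ to a random endpoint with density proportional to $\xi^{1-\alpha}e^{-\xi^2/2}$ on $(0,\infty)$. For $\alpha=2$, let the endpoint be $0$. Then $R_0$ is the Brownian meander and $R_2$ is the normalized Brownian excursion. Put

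$$A_\alpha=\int_0^1R_\alpha(t)\,dt,\qquad \Phi_\alpha(s)=\mathbb E\,e^{-sA_\alpha}.$$

Let $-a_1>-a_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *Assume $(H_\alpha)$ and fix $M$. Let $B$ be a standard Brownian motion independent of $R_\alpha$, and put $g(y)=L^{3/2}e_{\kappa+\lfloor y\sqrt L\rfloor}$. As $L\to\infty$, uniformly over inputs with $\sup_ie_i\le ML^{-3/2}$,*

$$K_L(x,x')=\mathbb E\exp\Big(-\int_0^1dt\int_{(B(t)-R_\alpha(t))/\sqrt2}^{(B(t)+R_\alpha(t))/\sqrt2}g(y)\,dy\Big)+o(1).\tag{2}$$

*If $e_i$ has a fixed period in $i$ and mean $\bar e$, then*

$$K_L(x,x')=\Phi_\alpha\big(\sqrt2\,L^{3/2}\bar e\big)+o(1).\tag{3}$$

*For $s>0$ and $\alpha<2$,*

$$\Phi_\alpha(s)=\frac{2^{(\alpha-1)/2}\sqrt\pi}{\Gamma(1-\alpha/2)}\,(2s)^{(1+\alpha)/3}\sum_{j\ge1}b_j\,e^{-2^{-1/3}a_js^{2/3}},\qquad b_j=\frac{\int_0^\infty y^{-\alpha}\mathrm{Ai}(y-a_j)\,dy}{\mathrm{Ai}'(-a_j)},\tag{4}$$

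*while $\Phi_2(s)=\sqrt{2\pi}\,s\sum_{j\geq1}e^{-2^{-1/3}a_js^{2/3}}$.*

The series for $\alpha=0$ and $\alpha=2$ are the classical formulas of Takács and of Darling and Louchard; see Ref. [17].

These results concern averages over $\theta$, whereas a learning model uses one circuit. Summing over subsystems closes this gap. Let $k^{\rm lin}$ run over the $n=m\zeta$ qubits of $\zeta$ consecutive blocks of $V_L$. With $C_L$ evaluated for $n_\kappa=1$, define

$$\hat k(x,x')=\frac{k^{\rm lin}(x,x')-n/2}{nC_L}.$$

**Theorem 3.** *Assume $(H_\alpha)$, $C_L>0$ and $L<\zeta$. For any two inputs and $0<\delta\le1$,*

$$\Pr_\theta\big[\,|\hat k(x,x')-\mathbb E_\theta\hat k(x,x')|>\delta\,\big]\le2(L+1)\exp\Big(-\frac{\delta^2nC_L}{3m(L+1)}\Big).$$

*Here $\mathbb E_\theta\hat k$ is the average of $K_L$ over the $\zeta$ blocks, and $C_L\ge c\lambda^LL^{-3/2}$ for some $c>0$ and all large $L$.*

### 3.2 Consequences for rotation encodings

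Assume $(H_\alpha)$, and repeat $x\in\mathbb R^D$ periodically along the chain:

$$E_i(x)=\exp\big(-\mathrm i\beta L^{-3/4}x_{i\bmod D}\,H\big).$$

Here $H\neq0$ is traceless and Hermitian. With $h=\mathrm{Tr}[H^2]/q$, we have $e_i=h\beta^2L^{-3/2}(x-x')_{i\bmod D}^2+O(L^{-3})$ on bounded sets. Equation (3) therefore gives

$$K_L(x,x')\longrightarrow\Phi_\alpha\big(\sqrt2\,h\beta^2\|x-x'\|^2/D\big).\tag{5}$$

#### 3.2.1 Dependence on circuit depth

The exponent $3/4$ is sharp. If $\beta=\beta_L\to0$, then $K_L\to1$. If $\beta_L\to\infty$ with $\beta_L=o(L^{3/4})$, then $K_L(x,x')\to0$ for $x\ne x'$. The second statement follows from $\Phi_\alpha(\infty)=0$, because by Lemma 1 the kernel is nonincreasing in each $e_i\le1-q^{-2}$.

For data that vary along the chain, Eq. (2) shows that only sites within order $\sqrt L$ of $\kappa$ contribute, although the light-cone has $2L+2$ sites.

The Fourier spectrum follows as well. Take $D=1$, no rescaling, and $H$ with integer eigenvalue differences. Write the expectation of a non-identity Pauli operator on $S_\kappa$ as $\sum_\omega c_\omega e^{\mathrm i\omega x}$. By the proof of Lemma 1, its normalized covariance is $K_L$, which depends only on $x-x'$. Hence $K_L$ is the characteristic function of a random frequency $\omega$ drawn with probability proportional to $\mathbb E|c_\omega|^2$. Lévy's continuity theorem and Eq. (5) give

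$$L^{-3/4}\omega\ \Longrightarrow\ (2\sqrt2\,hA_\alpha)^{1/2}\,\mathcal N,$$

where $\mathcal N$ is an independent standard normal variable. Both the width and the shape differ from those for globally random layers [8].

#### 3.2.2 Dependence on the initial state

Since $b_1>0$, the series give

$$\Phi_\alpha(s)\sim c_\alpha\,s^{(1+\alpha)/3}\exp\big(-2^{-1/3}a_1s^{2/3}\big)\qquad(s\to\infty)$$

with $c_\alpha>0$, for every $\alpha\in[0,2]$. Up to a power, the limit (5) thus decays as $\exp(-c\|x-x'\|^{4/3})$.

Different values of $\alpha$ give different kernels, even after retuning the bandwidth. Indeed, if $\Phi_\alpha(s)=\Phi_{\alpha'}(cs)$ for all $s$, the exponential factor forces $c=1$ and the power then forces $\alpha=\alpha'$.

| Initial state | Purity of $\ell$ sites | Limit |
|---|---|---|
| Pure product state, GHZ state | $1$, $1/2$ | $\Phi_0$ (meander) |
| Logarithmic entanglement | $\sim\text{const}\cdot\ell^{-\gamma}$ | $\Phi_{\min(\gamma,2)}$ |
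| Volume law, not locally maximally mixed | exponentially small | $\Phi_2$ (excursion) |

For a critical chain with the conformal scaling of Ref. [18], $\gamma$ is one quarter of the central charge. The shape of the kernel then determines the central charge whenever the latter is below $8$.

#### 3.2.3 Dependence on the total number of qubits

Fix $\tau\in(0,1)$, and let $L\to\infty$ with

$$L\le(1-\tau)\frac{\ln n}{\ln(1/\lambda)}.$$

Then $nC_L\ge n^{\tau-o(1)}$. Take polynomially many data points in a bounded set. By Theorem 3 and a union bound, with probability tending to one over a single draw of $\theta$, all entries of the Gram matrix of $\hat k$ are within $o(1)$ of the limit (5). Since $C_L\ge1/n$ for large $n$, polynomially many measurement shots resolve them.

The Gaussian projected kernel of Ref. [2] is a function of $k^{\rm lin}$. With its hyperparameter set to $\gamma_0/(2nC_L)$, it converges in the same sense to $\exp[-\gamma_0(1-\Phi_\alpha)]$, with $\Phi_\alpha$ evaluated as in Eq. (5).

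## 4 Discussion & Conclusion

We have identified the large-depth limit of projected quantum kernels with one-dimensional ALAs. Reference [4] showed that the initial state affects how large the kernel's fluctuations are. Our results show that it also selects the kernel's functional form, which matters when the input states are themselves quantum data.

The proofs use the encoding only through a damping factor on each site. They therefore apply equally to single-site depolarizing noise between layers. Under $(H_\alpha)$, the variance of a local observable is reduced by a constant fraction at noise rates of order $L^{-3/2}$, and the surviving fraction is given by $\Phi_\alpha$.

Our analysis assumes 2-design blocks and subsystems in the bulk of a one-dimensional chain. It does not cover subsystems at an edge. The results are asymptotic in $L$, and we have not tested numerically how soon the limit becomes accurate. The depth range in Section 3.2.3 is sufficient, but we have not shown it to be necessary. Finally, we claim no quantum advantage: the limit is an explicit classical kernel, and can serve as a baseline for these models.

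## References

1. S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Nat. Commun. **15**, 5200 (2024).
2. H.-Y. Huang et al., Nat. Commun. **12**, 2631 (2021).
3. M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. **12**, 1791 (2021).
4. Y. Suzuki and M. Li, arXiv:2310.00361.
5. A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, Quantum **4**, 226 (2020).
6. R. Shaydulin and S. M. Wild, Phys. Rev. A **106**, 042407 (2022).
7. R. Flórez Ablan, M. Roth and J. Schnabel, arXiv:2503.05602.
8. A. Barthe and A. Pérez-Salinas, arXiv:2311.10822.
9. J. Wang and J. Liu, arXiv:2608.28828.
10. H. Mhiri et al., arXiv:2403.09417.
11. A. Nahum, S. Vijay and J. Haah, Phys. Rev. X **8**, 021014 (2018).
12. C. W. von Keyserlingk, T. Rakovszky, F. Pollmann and S. L. Sondhi, Phys. Rev. X **8**, 021013 (2018).
13. A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, PRX Quantum **3**, 010333 (2022).
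14. T. Schuster and N. Y. Yao, Phys. Rev. Lett. **131**, 160402 (2023).
15. P. Yu, Y. He and Y. Wu, arXiv:2607.17740.
16. A. Nahum, S. Roy, S. Vijay and T. Zhou, arXiv:2205.11544.
17. S. Janson, Probab. Surveys **4**, 80 (2007).
18. P. Calabrese and J. Cardy, J. Stat. Mech. P06002 (2004).
19. P. Diaconis and J. A. Fill, Ann. Probab. **18**, 1483 (1990).
20. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).
21. F. Caravenna and L. Chaumont, Electron. J. Probab. **18**, no. 60 (2013); arXiv:1204.6148.

## Appendix A: Preliminaries

### A.1 Averaging over the blocks

We use a Markov chain $\sigma_t$ on finite sets of sites [11, 12]. Step $t+1$ uses the blocks of $V_{L-1-t}$. Each block carries an independent *mark*, which is a subset of its two sites:

- its left site alone, with probability $1/(q^2+1)$;
- its right site alone, with probability $1/(q^2+1)$;
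- both sites, with the remaining probability.

The set $\sigma_{t+1}$ is the union of the marks of the blocks that intersect $\sigma_t$. A mark is distributed as the support of a uniformly random non-identity Pauli operator on the block.

Let $\nu_J$ be the law of the support of a uniformly random Pauli operator on $J$. Under $\nu_J$, each site of $J$ is present independently with probability $1-q^{-2}$. Set $w(\emptyset)=0$. For $\sigma\neq\emptyset$, let $w(\sigma)\in[0,1]$ be the average of $\mathrm{Tr}[\rho_0P]^2$ over Pauli operators with support $\sigma$. Finally, put

$$\varepsilon_i=\frac{e_i}{1-q^{-2}},\qquad \eta_i=1-\varepsilon_i .$$

**Lemma 1.** *Let $\sigma_0\sim\nu_{I_0}$ with $I_0=\{\kappa,\kappa+1\}$. Then*

$$C_L(x,x')=\frac{4^{n_\kappa}-1}{2^{n_\kappa}(1-q^{-4})}\;\mathbb E\Big[w(\sigma_L)\prod_{t=0}^{L-1}\prod_{i\in\sigma_t}\eta_i\Big].$$

*Proof.* We have

$$k^{(\kappa)}-2^{-n_\kappa}=2^{-n_\kappa}\sum_{P\ne\mathbb I}\mathrm{Tr}[P\rho(x,\theta)]\,\mathrm{Tr}[P\rho(x',\theta)],$$

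where $P$ runs over Pauli operators on $S_\kappa$. We evolve $P\otimes P$ in the Heisenberg picture. Let $\pi_\sigma$ be the average of $P\otimes P$ over Pauli operators with support $\sigma$. This operator is a tensor product over sites.

The two-copy twirl of an operator $X$ by a block is determined linearly by $\mathrm{Tr}X$ and $\mathrm{Tr}[XF]$, where $F$ swaps the copies. It sends each non-identity $P\otimes P$ to the average of all of them. Thus $V_L$ produces the mixture of the $\pi_\sigma$ with $\sigma\sim\nu_{I_0}$ conditioned to be nonempty. Without the encodings, each further layer would perform one step of the chain.

Conjugation by $E_i(x)\otimes E_i(x')$ fixes the identity and maps $\pi_{\{i\}}$ to a traceless operator $\pi'$. Put $G=E_i(x)E_i(x')^\dagger$. The single-site identity $\sum_PPGP=q\,\mathrm{Tr}[G]\,\mathbb I$ gives

$$\mathrm{Tr}[\pi'F]=q\,\frac{|\mathrm{Tr}\,G|^2-1}{q^2-1}=\eta_i\,\mathrm{Tr}[\pi_{\{i\}}F].$$

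Both trace functionals factorize over the two sites of a block. After the next twirl, the only effect of the encoding on $\pi_\sigma$ is therefore the factor $\prod_{i\in\sigma}\eta_i$. At the end, $\mathrm{Tr}[(\rho_0\otimes\rho_0)\pi_\sigma]=w(\sigma)$ for $\sigma\neq\emptyset$. ∎

### A.2 An enclosing interval

We couple $\sigma_t$ to an interval $I_t\supseteq\sigma_t$, in the manner of Ref. [19]. Start from any interval $I_0$ and $\sigma_0\sim\nu_{I_0}$. A block of the next step *straddles* $I_t$ if exactly one of its sites lies in $I_t$.

The interval $I_{t+1}$ consists of the blocks contained in $I_t$ and the straddling blocks that are *accepted*. A straddling block is always accepted if its inner site belongs to $\sigma_t$. Otherwise it is accepted with probability $1/(q^2+1)$, using a fresh coin.

**Lemma 2.** *Given $I_0,\dots,I_t$, the set $\sigma_t$ has law $\nu_{I_t}$. Each straddled end of $I_t$ independently moves one site outward with probability $q^2/(q^2+1)$, and one site inward otherwise.*

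*Proof.* We argue by induction. Given the intervals up to time $t$, the inputs of different blocks are independent. A block contained in $I_t$ preserves the measure $\nu$. A straddling block is accepted with probability

$$1-q^{-2}+\frac{q^{-2}}{q^2+1}=\frac{q^2}{q^2+1}.$$

Given acceptance, its output is empty with probability $q^{-4}$ and is a fresh mark otherwise. This is exactly the law $\nu$ on the block. A rejected block has empty output. ∎

Given the past of both processes, $\sigma_t$ still evolves by its own chain. After the first step, both ends of a nonempty $I_t$ are always straddled. If $I_0$ is a block of $V_L$, this is true from the start.

Parseval's identity for Pauli operators gives

$$\mathbb E_{\nu_J}w=q^{-2|J|}\big(q^{|J|}\mathrm{Tr}[\rho_{0,J}^2]-1\big)=q^{-|J|}\varphi(J).\tag{A1}$$

For either move of a straddled end, its probability times the resulting change in $q^{-|I_t|}$ equals $q/(q^2+1)=\sqrt\lambda/2$. For $I_0=\{\kappa,\kappa+1\}$, every nonempty trajectory therefore satisfies

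$$\mathbb P(I_0,\dots,I_t)\,q^{-|I_t|}=q^{-2}\lambda^t\,\mathbb Q(I_0,\dots,I_t).\tag{A2}$$

The same computation applies to any starting interval $J$, except that the first step contributes a factor of at most one. Since $\varphi\le1$, for every initial state and every $r\ge1$,

$$\mathbb E_{\sigma_0\sim\nu_J}\,w(\sigma_r)\le q^{-|J|}\lambda^{r-1}.\tag{A3}$$

Equations (A1) and (A2) give $Z:=\mathbb E\,w(\sigma_L)=q^{-2}\lambda^Lz_L$. They also show that under the tilted law $Z^{-1}w(\sigma_L)\,d\mathbb P$, the intervals have the law $\mathbb P^*$ of Section 2.2. We use $\mathbb P^*$ for the joint tilted law as well. Lemma 1 then reads

$$K_L=\mathbb E^*\prod_{t<L}\prod_{i\in\sigma_t}\eta_i.\tag{A4}$$

### A.3 A bound for every starting support

Equation (A3) bounds an average over starting supports. The next lemma bounds each one separately.

**Lemma 3.** *Let $\sigma$ have extreme sites $i_-\le i_+$, and put $\ell=i_+-i_-+1$. For every initial state and all $r,W\ge1$,*

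$$\mathbb E_\sigma\big[w(\sigma_r)\mathbf 1_{|\sigma_r|\le W}\big]\le2q^{-\ell}\lambda^{r-1}+(q+1)^{2W}\lambda^{2r-2}.$$

*Proof.* Under $\nu_{\{i\}}$, the site $i$ is present with probability at least $3/4$. Hence (A3) gives $\mathbb E_{\{i\}}w(\sigma_r)\le\frac43q^{-1}\lambda^{r-1}$, which settles the case $\ell=1$.

Apply this bound to a pure product state, for which $w(\sigma)=(q+1)^{-|\sigma|}$ on nonempty sets. The chain does not depend on the state and never dies, so

$$\mathbb P_{\{i\}}(|\sigma_r|\le W)\le(q+1)^W\lambda^{r-1}.\tag{A5}$$

Now let $\ell\ge2$, and run the chains from all starting sets with the same marks. The chain started from a union is the union of the chains. Let $\sigma_t^\pm$ start from $\{i_\pm\}$. Let $\mathcal M$ be the event that, for some $t<r$, one block of step $t+1$ intersects both $\sigma_t^-$ and $\sigma_t^+$.

*On $\mathcal M$, we have $\sigma_r=\sigma_r^-\cup\sigma_r^+$ for every starting set with extremes $i_\pm$.* To see this, call a sequence of sites a path if each site lies in the mark of the block containing its predecessor. On $\mathcal M$, there are paths from $i_-$ and $i_+$ that enter a common block. A path from an intermediate site stays strictly between these two for as long as it shares a block with neither. It must therefore share a block with one of them, no later than the step at which they meet. From then on it belongs to $\sigma^-\cup\sigma^+$.

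It follows that

$$\mathbb E_\sigma[w(\sigma_r)\mathbf 1_{\mathcal M}]\le\mathbb E_{\sigma'}w(\sigma_r)$$

for every $\sigma'$ with the same extremes. Average $\sigma'$ over $\nu_{[i_-,i_+]}$ conditioned to contain both ends, an event of probability at least $9/16$. By (A3), the result is at most $2q^{-\ell}\lambda^{r-1}$.

Until they meet, $\sigma^-$ and $\sigma^+$ read disjoint marks and evolve as independent chains. If $|\sigma_r|\le W$, then both have size at most $W$ at time $r$. Hence $\mathbb P_\sigma(\mathcal M^c,\,|\sigma_r|\le W)$ is at most the square of the bound (A5). Using $w\le1$ completes the proof. ∎

## Appendix B: Proofs of the main results

Write $\varepsilon_*=\sup_i\varepsilon_i$ and

$$\Xi_t=\sum_{i\in\sigma_t}\varepsilon_i-\sum_{i\in I_t}e_i .$$

Under $\mathbb P$ and given $I_t$, Lemma 2 shows that $\Xi_t$ is a centered sum of $|I_t|$ independent variables, each with range at most $\varepsilon_*$. In B.1 and B.2 we take $L$ large enough that $\varepsilon_*\le1/2$.

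### B.1 Case (1): Haar-random initial states

Averaging over $\rho_0$ makes $w$ constant on nonempty sets. By Lemma 1, $K_L$ is then the expectation of $\prod_t\prod_{i\in\sigma_t}\eta_i$ conditioned on $\sigma_0\ne\emptyset$. This event has probability at least $15/16$, and on it $I_t$ never becomes empty.

We have $\varepsilon_*=O(L^{-2})$ and $|I_t|\le2L+2$. Therefore

$$\ln\prod_t\prod_{i\in\sigma_t}\eta_i=-\sum_t\sum_{i\in I_t}e_i-\sum_t\Xi_t+O(L^{-2}),\qquad \mathbb E\sum_t|\Xi_t|=O(L^{-1/2}).$$

Until they meet, the ends of $I_t$ are random walks with drifts $\pm v_B$. Their mean distance from $\kappa\pm v_Bt$ is $O(\sqrt L)$. Replacing $I_t$ by $\{i:|i-\kappa|\le v_Bt\}$ thus changes the exponent by $O(L^{-1/2})$ in mean.

Site $i$ lies in this set for $(L-|i-\kappa|/v_B)_++O(1)$ values of $t<L$, and only $O(L)$ sites are involved. Since $e^{-y}$ is 1-Lipschitz for $y\ge0$, Proposition 1 follows. ∎

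### B.2 Case (2): states with local structure

We prove Theorem 1. Set

$$W=\lceil\sqrt L\ln L\rceil,\qquad \Delta=L^{1/4}\ln^2L,\qquad \mathcal G=\Big\{\max_{t\le L}|I_t|\le W\Big\}.$$

The density of the interval trajectory with respect to $\mathbb Q$ is at most $L^p$. Hoeffding's inequality and a union bound give

$$\mathbb P^*(\mathcal G^c)\le L^{p+1}e^{-c\ln^2L}.\tag{B1}$$

Define the event

$$\mathcal B_t=\{0<|I_t|\le W,\ |\Xi_t|>\varepsilon_*\Delta\}.$$

Under the untilted law, Hoeffding's inequality gives

$$\mathbb P(\mathcal B_t\mid I_t)\le2e^{-2\Delta^2/W}\le2e^{-\ln^3L}.$$

This bound cannot be transferred to $\mathbb P^*$ by dividing by $Z$, which is exponentially small in $L$. We use Lemma 3 instead.

Let $r=L-t\ge1$, and let $\ell_t$ be the length of the smallest interval containing $\sigma_t$. On $\mathcal G$ we have $|\sigma_L|\le W$. The Markov property at time $t$ and Lemma 3 give

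$$Z\,\mathbb P^*(\mathcal B_t\cap\mathcal G)\le2\lambda^{r-1}\,\mathbb E\big[q^{-\ell_t}\mathbf 1_{\mathcal B_t}\mathbf 1_{\sigma_t\neq\emptyset}\big]+(q+1)^{2W}\lambda^{2r-2}\,\mathbb P(0<|I_t|\le W).\tag{B2}$$

Given $I_t$, the probability that $\sigma_t\neq\emptyset$ and $|I_t|-\ell_t=j$ is at most $(j+1)q^{-2j}$. Hence $q^{|I_t|-\ell_t}\mathbf 1_{\sigma_t\neq\emptyset}$ has a bounded conditional moment of order $3/2$. Hölder's inequality yields

$$\mathbb E\big[q^{-\ell_t}\mathbf 1_{\mathcal B_t}\mathbf 1_{\sigma_t\neq\emptyset}\,\big|\,I_t\big]\le C\,q^{-|I_t|}\,\mathbf 1_{I_t\neq\emptyset}\,e^{-\frac13\ln^3L}.$$

By (A2), $\mathbb E[q^{-|I_t|}\mathbf 1_{I_t\neq\emptyset}]\le\lambda^t$, and therefore $\mathbb P(0<|I_t|\le W)\le q^W\lambda^t$. We insert these bounds into (B2) and use $Z\ge q^{-2}\lambda^LL^{-p}$ to obtain

$$\mathbb P^*(\mathcal B_t\cap\mathcal G)\le CL^p\Big(e^{-\frac13\ln^3L}+(q+1)^{3W}\lambda^{L-t}\Big).\tag{B3}$$

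Choose $C_0$ with $(q+1)^3\lambda^{C_0}\le e^{-1}$. By (B1) and (B3), outside an event whose $\mathbb P^*$-probability is smaller than every inverse power of $L$, the event $\mathcal G$ holds and $|\Xi_t|\le\varepsilon_*\Delta$ for all $t\le L-C_0W$.

At each of the remaining $O(W)$ times, $\mathcal G$ implies $|\Xi_t|\le\varepsilon_*W$. Outside the exceptional event, therefore,

$$\Big|\ln\prod_{t<L}\prod_{i\in\sigma_t}\eta_i+\sum_{t<L}\sum_{i\in I_t}e_i\Big|\le C\big(L\Delta\varepsilon_*+W^2\varepsilon_*+LW\varepsilon_*^2\big)=O(L^{-1/4}\ln^2L).$$

The product in (A4) and the exponential in (1) both lie in $[0,1]$. Taking expectations proves Theorem 1. ∎

### B.3 The scaling limit

**Width and center.** Put $Y_t=(v_t-u_t)/2$ and $X_t=(v_t+u_t)/2$. Under $\mathbb Q$, the walk $Y$ starts at $1$ and has steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $N_t$ count its zero steps up to time $t$. Then $X_t-1$ is the sum of the first $N_t$ terms of a sequence of fair signs independent of $Y$.

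The reflection principle gives, for $y\ge1$,

$$\mathbb Q(Y_L=y,\ \mathcal S)=4^{-L}\frac{y}{L+1}\binom{2L+2}{L+1+y}.\tag{B4}$$

For fixed $y$, this is of order $L^{-3/2}$. Under $(H_\alpha)$ we thus have $z_L\ge cL^{-3/2}$ for large $L$, and Theorem 1 applies.

This also proves the remark after Theorem 1. A marginal that is not maximally mixed is contained in some union $J$ of $y$ blocks of $V_0$, and $\varphi(J)>0$. Conditioned on the event in (B4), we have $N_L\ge L/4$ with probability tending to one. The center then takes the value required for $I_L=J$ with probability at least $cL^{-1/2}$. The parity is correct because $N_L\equiv L-y+1\pmod 2$. Hence $z_L\ge cL^{-2}$.

**The endpoint.** Assume $(H_\alpha)$. By (B4), $\mathbb P^*(Y_L=y)$ is proportional to $y\varphi_y\,r_L(y)$, where

$$r_L(y)=\binom{2L+2}{L+1+y}\Big/\binom{2L+2}{L+1}\le e^{-y^2/(2L+2)}.$$

Moreover, $r_L(y)\sim e^{-y^2/L}$ uniformly for $y=O(\sqrt L)$. We use Potter's bounds and Karamata's theorem [20, Sec. 1.5] in the regularly varying cases.

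- Suppose $\alpha<2$. After division by $L\varphi_{\lfloor\sqrt L\rfloor}$, the total weight of $y\le\delta\sqrt L$ is $O(\delta^{2-\alpha})$ as $L\to\infty$. The weight of $y\ge\sqrt L/\delta$ also vanishes with $\delta$. Between these ranges, Riemann sums converge. Thus $Y_L/\sqrt{L/2}$ converges in law to the density proportional to $\xi^{1-\alpha}e^{-\xi^2/2}$.
- Suppose $\varphi_y$ is regularly varying with index $-2$. The weight of $y>\delta\sqrt L$ is $O_\delta(L\varphi_{\lfloor\sqrt L\rfloor})$, which is $o(\sum_{y\le\sqrt L}y\varphi_y)$. Thus $Y_L/\sqrt L\to0$ in probability.
- Suppose $\sum_yy\varphi_y<\infty$. Then $Y_L$ is tight, and again $Y_L/\sqrt L\to0$.

**The path.** We use the following case of Theorem 2.4 of Ref. [21]. Consider an aperiodic integer-valued walk with centered steps of variance $\varsigma^2\in(0,\infty)$. Start it at $1$, and condition it to stay positive and to end at $y_L$ at time $L$, where $y_L/(\varsigma\sqrt L)\to\xi\in[0,\infty)$. After diffusive rescaling, it converges in law to the Brownian bridge from $0$ to $\xi$ conditioned to stay positive, that is, the three-dimensional Bessel bridge.

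Given $Y_L$, the law of $Y$ under $\mathbb P^*$ is exactly this conditioned walk, with $\varsigma^2=1/2$. Mixing over the endpoint gives

$$Y_{\lfloor tL\rfloor}/\sqrt{L/2}\ \Longrightarrow\ R_\alpha(t).$$

Under $\mathbb Q$, we have $\max_{t\le L}|N_t-t/2|\le L^{2/3}$ except with probability $O(e^{-cL^{1/3}})$. This remains true with probability tending to one under $\mathbb P^*$, whose density is polynomially bounded. The signs remain independent of $Y$, because the tilt depends on $Y$ alone. Donsker's theorem now gives

$$L^{-1/2}\big(u_{\lfloor tL\rfloor},\,v_{\lfloor tL\rfloor}\big)\ \Longrightarrow\ 2^{-1/2}\big(B-R_\alpha,\ B+R_\alpha\big).$$

The limit is continuous, so the convergence holds in the uniform norm.

The exponent in (1) is exactly

$$-\int_0^1dt\int_{u_{\lfloor tL\rfloor}/\sqrt L}^{v_{\lfloor tL\rfloor}/\sqrt L}g(y)\,dy .$$

Its exponential is bounded and Lipschitz in the two paths, uniformly over $0\le g\le M$. This proves (2). If $e_i$ has period $D$, replacing each $e_i$ by $\bar e$ changes the exponent by $O(DL^{-1/2})$. This proves (3).

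**The series.** The operator $-\frac12\partial_y^2+sy$ on $(0,\infty)$, with a Dirichlet condition at $0$, has orthonormal eigenfunctions and eigenvalues

$$\psi_j(y)=(2s)^{1/6}\frac{\mathrm{Ai}\big((2s)^{1/3}y-a_j\big)}{\mathrm{Ai}'(-a_j)},\qquad \mu_j=2^{-1/3}a_js^{2/3}.$$

In particular, $\psi_j'(0)=(2s)^{1/2}$. By the Feynman–Kac formula, the Laplace transform of the area under a positive bridge from $y$ to $\xi$ is the ratio of this operator's heat kernel to the Dirichlet heat kernel at $s=0$. Letting $y\downarrow0$ gives

$$\mathbb E\big[e^{-sA_\alpha}\mid R_\alpha(1)=\xi\big]=\frac{(2s)^{1/2}\sum_je^{-\mu_j}\psi_j(\xi)}{\sqrt{2/\pi}\;\xi\,e^{-\xi^2/2}}.$$

For $\alpha<2$, we integrate against the endpoint density

$$\frac{2^{\alpha/2}}{\Gamma(1-\alpha/2)}\,\xi^{1-\alpha}e^{-\xi^2/2}$$

and obtain (4). Letting $\xi\downarrow0$ instead gives $\Phi_2$.

The termwise operations are justified because $\mu_j\asymp j^{2/3}$, while $\sup|\psi_j'|$ and $\int|\psi_j(\xi)|\xi^{-\alpha}d\xi$ grow at most polynomially in $j$. This completes the proof of Theorem 2. ∎

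### B.4 Concentration of the linear projected quantum kernel

For a block $\kappa$ of $V_L$, let $T_\kappa(x,x')$ be the sum of the centered single-qubit kernels over its $m$ qubits. This is an inner product of real feature vectors, so

$$|T_\kappa(x,x')|\le\tfrac12\big(T_\kappa(x,x)+T_\kappa(x',x')\big)\le\tfrac m2 .$$

Under $(H_\alpha)$, the value $C_L$ is the same for every qubit, so $\mathbb E\,T_\kappa(x,x)=mC_L$. Combining the two inequalities gives $\mathbb E\,T_\kappa(x,x')^2\le m^2C_L/2$.

The variable $T_\kappa$ depends only on blocks inside the sites $[\kappa-L,\kappa+L+1]$. Number the $\zeta$ blocks consecutively and split them by residue modulo $L+1$. Within each class the variables are independent, since $\rho_0$ is fixed and the light-cones are disjoint.

Each class has at most $2\zeta/(L+1)$ members, so its total variance is at most $mnC_L/(L+1)$. By Bernstein's inequality, its sum deviates from its mean by more than $\delta nC_L/(L+1)$ with probability at most

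$$2\exp\Big(-\frac{\delta^2nC_L}{3m(L+1)}\Big).$$

A union bound over the $L+1$ classes gives the stated inequality. The lower bound on $C_L$ follows from Lemma 1, the identity $Z=q^{-2}\lambda^Lz_L$ and (B4). This proves Theorem 3. ∎
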